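# How Many Lags Does an Autocorrelation Rule Need? Sharp Bounds for Stable Parameter Choice for Sobolev Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Tikhonov regularization of the embedding $H^s\to L_2$ from $N$ periodic samples in Gaussian white noise of level $\sigma$. The parameter is chosen by minimizing a function of the residual autocovariances up to lag $L$, or of finitely many Taylor coefficients of the autocovariance. Ramlau and Teschke proposed two such rules and left their convergence open.

For $s\ge1$ we determine the best rate in probability of any $L$-lag rule that tolerates errors $\sigma^2/N$ in the autocovariances. Under their source condition, for fixed $\sigma$ and $L=o(N^{(4s-1)/(4s+1)})$, this rate is $\sigma^{1/2}(NL)^{-1/8}$. For such rules, order $N^{(4s-1)/(4s+1)}$ lags are necessary and sufficient for the minimax rate.

The lower bound persists in exact arithmetic for weighted least squares whiteness criteria, and for every function of either proposed functional. It does not persist for all costs: for $s>3/2$ a digital sundial yields a minimax rule based on two exact autocovariances.

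*Key words and phrases:* Parameter rule, Residual autocorrelation, Tikhonov regularization, Lower bound, Prescribed projections

*2020 AMS Mathematics Subject Classification:* 65J20, 62G05, 62C20

## 1 Introduction

A periodic function $x$ is to be recovered in $H^s$, $s>1/2$, from $N$ equidistant samples $y$ with independent Gaussian errors of unknown variance $\sigma^2$. Tikhonov regularization of the embedding $i:H^s\to L_2$ returns the minimizer $T_\alpha y$ of

$$\|y-iu\|_2^2+\alpha\|u\|_s^2 .$$

Ramlau and Teschke [9] choose $\alpha$ by a data-driven Morozov principle. They state an error bound of order $(\rho\sigma)^{1/2}$ for $x=i^*w$, $\|w\|\le\rho$. In their Section 4 they also propose to make the residuum $y-T_\alpha y$ look uncorrelated at small lags. This leads to two cost functionals $G^1,G^2$, built from Taylor polynomials of its autocorrelation, whose analysis they leave open.

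Residual whiteness has since become a common criterion [1, 7, 8, 10]. We ask what any cost can achieve if it sees only a short piece of the autocorrelation function. The answer is governed by the effective noise level

$$\delta=\sigma\,(NL)^{-1/4},$$

where $L=o(N/\log N)$ is the number of lags, and $L=1$ for finitely many Taylor coefficients. Call a rule *stable* if it tolerates small errors in the computed autocovariances. For $s\ge1$ the tolerance is $\sigma^2/N$, the size of a single summand of an autocovariance. We prove the following.

* On a source set whose minimax rate is faster than the deterministic rate for noise level $\delta$, no stable rule beats the latter rate. The cost is arbitrary and may be designed with knowledge of $x$ and $\sigma$ (Theorem 3.1).
* For $s\geq1$, an explicit stable rule that knows neither $\sigma$ nor the source condition attains this bound (Theorem 4.1). This determines the number of lags needed for the minimax rate.
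* As written, $G^1$ and $G^2$ have no positive minimizer except for degenerate data. No function of either one escapes the lower bound, even in exact arithmetic. Neither does any weighted sum of squared autocorrelations (Proposition 5.1, Theorem 5.1).
* Stability cannot be dropped in general. For $s>3/2$, a very irregular function of two exact autocovariances attains the minimax rate (Theorem 5.2).

The closest earlier result is due to Blanchard, Hoffmann and Reiß [2]. They found the level $\sigma N^{-1/4}$, our case $L=1$, as a barrier to adaptation for truncated SVD with stopping rules that see the residual norm. Weighting the residuum lowers this barrier. This idea is due to Blanchard and Mathé [3] and Stankewitz [12], and our rule in Section 4 uses it. The lower bounds in [12] concern particular weighted rules.

Our class of rules differs from that of [2]. It allows minimization over all $\alpha$ and a growing number of statistics, and the bound holds at a single known signal. We know of no earlier lower bound for this class.

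Section 2 fixes the setting and shows that local statistics of white noise are almost invariant under a shift. Section 3 contains the lower bound and Section 4 the matching rule. Section 5 treats exact evaluation.

All results are one-dimensional and concern Gaussian noise. Costs that use all lags, or that depend explicitly on $\alpha$ as generalized cross validation does, are outside our class.

## 2 Local Statistics of the Residuum

Let $N=2n+1$. We identify grid functions with real trigonometric polynomials of degree at most $n$. Coefficients $u_k$, $|k|\le n$, refer to the basis $\phi_0=1$, $\phi_k=\sqrt2\cos k\,\cdot$, $\phi_{-k}=\sqrt2\sin k\,\cdot$ ($k>0$). With $\mu_k=(1+k^2)^s$ we put $\|u\|_2^2=\sum u_k^2$ and $\|u\|_s^2=\sum\mu_ku_k^2$. The data are

$$y_k=x_k+\epsilon\xi_k,\qquad \epsilon=\sigma/\sqrt N,$$

with independent standard normal $\xi_k$. Let $a_k=(1+\alpha\mu_k)^{-1}$ and $b_k=1-a_k$. With coefficientwise products, the residuum is $r=by$ and the error is $T_\alpha y-x=\epsilon a\xi-bx$.

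For $0<\nu\le1$ the source set and its deterministic rate are

$$X_{\nu,\rho}=\Big\{x:\sum\mu_k^{1+\nu}x_k^2\le\rho^2\Big\},\qquad \mathcal R(\delta)=\rho^{1/(1+\nu)}\delta^{\nu/(1+\nu)} .$$

The condition of [9] is $\nu=1$. We also put

$$\kappa=\sqrt{N/L},\qquad \delta=\epsilon\sqrt\kappa,\qquad m_*=(\rho/\epsilon)^{2/(2s(1+\nu)+1)},\qquad\delta_*=\epsilon\sqrt{m_*}.$$

For $1\le m_*\le N$, the minimax rate in $H^s$ on $X_{\nu,\rho}$ is $\mathcal R(\delta_*)$, see [4].

Throughout, $N\to\infty$, the indices $s>1/2$ and $\nu$ are fixed, and $1\le L=o(N/\log N)$. The signal, $\sigma$, $\rho$ and the costs may depend on $N$. Constants $C$ do not. In the lemmas and proofs we rescale to $\epsilon=1$.

Define

$$B(\alpha)=\sum b_k^2x_k^2,\quad V(\alpha)=\sum a_k^2,\quad D(\alpha)=\sum(1-b_k^2),\quad t(\alpha)=\|r\|_2^2-\|\xi\|_2^2 .$$

These functions are continuous; $B$ and $t$ increase, while $V$ and $D$ decrease. Write $m=m(\alpha)=\alpha^{-1/(2s)}$. We have $a_k\le\min(1,(m/|k|)^{2s})$ and $a_k\le1-b_k^2\le2a_k$. If $m\ge1$, then also $a_k\ge(1+2^s)^{-1}$ for $|k|\le m$. Hence

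$$V\asymp m,\qquad V\le D\le C_1V\qquad(1\le m\le N). \tag{2.1}$$

A direct computation gives

$$\mathsf E\,t=B-D,\qquad \mathsf{Var}\,t\le4B+2D . \tag{2.2}$$

On $X_{\nu,\rho}$ we have $B\le\rho^2\alpha^{1+\nu}$, because $b_k\le\min(1,\alpha\mu_k)$.

With $\omega_k=2\pi k/N$, the periodic sample autocovariance of $r$ at lag $l$ is

$$c_l(\alpha)=\sum_kr_k^2\cos l\omega_k .$$

The next definition covers both these values and Taylor coefficients. Let $\psi_k=\min(1,k^2/\kappa^4)$.

**Definition 2.1** *A local statistic of range $L$ is a vector $c(\alpha)=\sum_kr_k^2\Phi_k$ with $\Phi_k=\Phi_{-k}\in\mathbb R^q$, such that $\Gamma=\sum_{k=1}^n\Phi_k\Phi_k^T$ is invertible and*

$$|\Phi_k-\Phi_0|_\infty\le C_0\psi_k,\qquad\Phi_k^T\Gamma^{-1}\Phi_k\le C_0\kappa^{-2}\qquad(0\le k\le n). \tag{2.3}$$

The vector $(c_0,\dots,c_L)$ is of this type for large $N$. The first inequality follows from $1-\cos l\omega\le\min(2,L^2\omega^2/2)$. For the second, note that $\Gamma'=2\Gamma+\Phi_0\Phi_0^T=\mathrm{diag}(N,N/2,\dots,N/2)$. Thus $\Phi_k^T\Gamma'^{-1}\Phi_k\le(2L+1)/N\le1/2$, and the case $k=0$ gives $\Gamma\ge\Gamma'/4$.

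A second example, with $L=1$, is $\Phi_k=\Phi(\omega_k)$ for a fixed family $\Phi$ of linearly independent even $C^2$ functions on $[-\pi,\pi]$. Here $\Gamma/n$ tends to a positive definite Gram matrix. This covers any fixed set of derivatives of the autocovariance, in grid units, at fixed lags.

Put $v=\Phi_0$ and $Z=\sum\xi_k^2\Phi_k$.

**Lemma 2.1** *The total variation distance between the laws of $Z$ and $Z+hv$ is at most $C|h|/\kappa+o(1)$, uniformly in $h$.*

**Proof** The variables $\zeta_k=\xi_k^2+\xi_{-k}^2$, $1\le k\le n$, have density $\frac12e^{-\zeta/2}$. This is at least $g(\zeta)/8$, where $g(\zeta)=2\sin^2(\pi\zeta)1_{[0,1]}(\zeta)$ is a probability density. We use the standard splitting device. Choose a random set $I$ that contains each $k$ independently with probability $1/8$. Draw $\zeta_k$ from $g$ for $k\in I$, and from the remaining part of its law otherwise.

The matrix Chernoff inequality [13, Theorem 1.1] concerns sums of independent positive semidefinite $q\times q$ matrices of norm at most $R$. If the mean of the sum has least eigenvalue $\mu$, then the sum has least eigenvalue at least $\mu/2$, except with probability $qe^{-\mu/(8R)}$. We apply it to $1_{k\in I}\Gamma^{-1/2}\Phi_k\Phi_k^T\Gamma^{-1/2}$ and obtain

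$$\Gamma_I:=\sum_{k\in I}\Phi_k\Phi_k^T\ge\Gamma/16,$$

except with probability $Ne^{-\kappa^2/(64C_0)}=o(1)$.

Condition on such an $I$, and put $w_k=\Phi_k^T\Gamma_I^{-1}v$. Then

$$\sum_{k\in I}w_k\Phi_k=v,\qquad\sum_{k\in I}w_k^2=v^T\Gamma_I^{-1}v\le16C_0\kappa^{-2}.$$

Replacing $\zeta_k$ by $\zeta_k+hw_k$ for $k\in I$ therefore turns $Z$ into $Z+hv$. The squared Hellinger distance between $g$ and its translate by $hw_k$ is at most $h^2w_k^2\int((\sqrt g)')^2=\pi^2h^2w_k^2$. Squared Hellinger distance is subadditive on products, and Hellinger distance dominates total variation. ■

Let $F$ be any map from $\mathbb R^q$ to a totally ordered set, and let $0<3u\le U$. Denote by $S_F(u,U)$ the set of all $z$ for which some $t_0\in[-u,u]$ satisfies

$$F(z+t_0v)<F(z+tv)\qquad\text{whenever }u<|t|\le U .$$

If an event is not measurable, $\mathsf P$ denotes its inner probability. The next lemma is an elementary relative of the fact that the location of the maximum of a stationary process cannot concentrate in the interior of an interval [11].

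**Lemma 2.2** *Uniformly in $F$, we have $\mathsf P(Z\in S_F(u,U))\le6u/U+CU/\kappa+o(1)$.*

**Proof** Suppose that $z$ and $z+hv$ both lie in $S_F(u,U)$, with witnesses $t_0,t_1$, and that $3u\le h\le U-3u$. Then

$$F(z+t_0v)<F(z+(h+t_1)v)<F(z+t_0v),$$

which is impossible.

By inner regularity it suffices to bound $\mathsf P(Z\in S)$ for compact $S\subset S_F(u,U)$. Let $J=\lfloor U/(3u)\rfloor\ge U/(6u)$. The events $\{Z+3juv\in S\}$, $0\le j<J$, are disjoint. By Lemma 2.1, each has probability at least $\mathsf P(Z\in S)-CU/\kappa-o(1)$. ■

## 3 A Lower Bound for All Stable Local Rules

We consider signals that are not negligible, that a good parameter recovers with error much smaller than $\delta$, and whose high frequencies are small:

$$\|x\|_2\ge\delta,\qquad\inf_\alpha\mathsf E\|T_\alpha y-x\|_2^2=o(\delta^2),\qquad\sum_{|k|>\kappa}|x_k|=o(\epsilon). \tag{3.1}$$

For fixed $\sigma$ and $L=o(N^{(4s-1)/(4s+1)})$, every fixed nonzero trigonometric polynomial satisfies (3.1). To see this, take $m=N^{1/(4s+1)}$.

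For fixed $0<\lambda<1$, define $I_\lambda=[\alpha_\lambda^-,\alpha_\lambda^+]$ by $V(\alpha_\lambda^-)=B(\alpha_\lambda^+)=\lambda\kappa$. We show that $I_\lambda$ contains all good parameters, and that $c(\alpha)$ moves almost along a straight line there.

**Lemma 3.1** *Assume (3.1). With probability tending to one,*

$$-2C_1\lambda\kappa\le t(\alpha_\lambda^-)\le-\lambda\kappa/2,\qquad\lambda\kappa/2\le t(\alpha_\lambda^+)\le2\lambda\kappa,$$

*and $\|T_\alpha y-x\|_2^2>\lambda\kappa/2$ for all $\alpha\notin I_\lambda$.*

**Proof** Choose $\bar\alpha$ with $B(\bar\alpha)+V(\bar\alpha)=o(\kappa)$. Then $\alpha_\lambda^-<\bar\alpha<\alpha_\lambda^+$ for large $N$. Monotonicity and (2.1) give $B(\alpha_\lambda^-)=o(\kappa)$, $D(\alpha_\lambda^+)=o(\kappa)$ and $\lambda\kappa\le D(\alpha_\lambda^-)\le C_1\lambda\kappa$. The bounds on $t$ follow from (2.2).

For $\alpha\le\alpha_\lambda^-$ the error is at least $\|a(\alpha_\lambda^-)\xi\|_2-B(\alpha_\lambda^-)^{1/2}$. For $\alpha\ge\alpha_\lambda^+$ it is at least $B(\alpha_\lambda^+)^{1/2}-\|a(\alpha_\lambda^+)\xi\|_2$. Since $\|a\xi\|_2^2$ has mean $V$ and variance at most $2V$, both expressions equal $(1+o_P(1))\sqrt{\lambda\kappa}$. ■

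With $d_k(\alpha)=r_k^2-\xi_k^2$ we have

$$c(\alpha)=Z+t(\alpha)v+e(\alpha),\qquad e(\alpha)=\sum_kd_k(\alpha)(\Phi_k-\Phi_0). \tag{3.2}$$

The tolerance is

$$\tau=\epsilon^2\kappa^{2-2\min(s,1)} .$$

Thus $\tau=\sigma^2/N$ for $s\ge1$, and always $\tau=o(\delta^2)$.

**Lemma 3.2** *Assume (3.1), fix $0<\Lambda<1$, and let $d_k^*=\sup_{I_\Lambda}|d_k|$. With $C$ independent of $\Lambda$,*

$$\sum_k\psi_k\big(\mathsf E\,d_k^{*2}\big)^{1/2}\le C\Lambda\tau+o(1).$$

*In particular, $\mathsf E\sup_{I_\Lambda}|e|_\infty\le C\Lambda\tau+o(1)$.*

**Proof** Let $\bar x_k=b_k(\alpha_\Lambda^+)|x_k|$, so that $\sum\bar x_k^2\le\kappa$. Then

$$d_k^*\le\bar x_k^2+2\bar x_k|\xi_k|+2a_k(\alpha_\Lambda^-)\xi_k^2 .$$

For $|k|\le\kappa$ we have $\psi_k\le\kappa^{-2}$, so by the Cauchy–Schwarz inequality the first two terms contribute $O(1/\kappa)$. For $|k|>\kappa$ they contribute $o(1)$ by (3.1).

Let $s'=\min(s,1)$. By (2.1), $a_k(\alpha_\Lambda^-)\le(C\Lambda\kappa/|k|)^{2s'}$. Splitting the sum at $|k|=\kappa^2$ gives $\sum_{k\ne0}\psi_k|k|^{-2s'}\le C\kappa^{2-4s'}$. The last term therefore contributes at most $C\Lambda^{2s'}\kappa^{2-2s'}\le C\Lambda\tau$. The bound on $e$ follows from (2.3). ■

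**Definition 3.1** *A $\tau$-evaluation of $c$ is a map $\tilde c$ with $|\tilde c(\alpha)-c(\alpha)|_\infty\le\tau$ for all $\alpha$. A cost $\Psi(\alpha)$ selects a set $\mathcal A$ of parameters if $\{\alpha:\Psi(\alpha)\le\Psi(\alpha_0)\}\subset\mathcal A$ for some $\alpha_0$.*

If $\Psi$ attains its minimum, selection just means that all minimizers lie in $\mathcal A$. A rule $F$ is stable if its guarantee holds for $F\circ\tilde c$ with every $\tau$-evaluation $\tilde c$, which may depend on the data.

**Theorem 3.1** *Let $c$ be a local statistic of range $L$, and consider either of the following cases.*

*(a) The signal satisfies (3.1), and $\mathcal A_\theta=\{\alpha:\|T_\alpha y-x\|_2\le\theta\delta\}$.*

*(b) We have $\rho\ge\delta$ and $m_*=o(\kappa)$. The signal is $x=\delta\phi_j$, with $j\ge0$ maximal subject to $x\in X_{\nu,\rho}$, and $\mathcal A_\theta=\{\alpha:\|T_\alpha y-x\|_s\le\theta\mathcal R(\delta)\}$.*

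*Then there is a continuous $\tau$-evaluation $\tilde c$ such that, for every $\theta>0$,*

$$\limsup_{N\to\infty}\ \sup_F\ \mathsf P\big(F\circ\tilde c\text{ selects }\mathcal A_\theta\big)\le C\theta .$$

*The supremum is over all maps from $\mathbb R^q$ to a totally ordered set, and $C$ depends only on $s$ and $C_0$.*

**Proof** We may assume that $\theta$ is small. Put $\lambda=2\cdot3^s\theta^2$. We first check that (3.1) holds and that $\mathcal A_\theta\subset I_\lambda$ with probability tending to one. In case (a) this is Lemma 3.1.

In case (b), $j^{2s(1+\nu)}\le\rho^2/\kappa$ gives $j\le m_*=o(\kappa)$. Choose $m$ with $(j+1)/m\to0$ and $m/\kappa\to0$. Then $B+V\le\kappa(\alpha\mu_j)^2+Cm=o(\kappa)$, so (3.1) holds.

For $\alpha\ge\alpha_\lambda^+$, the $j$-th error coefficient has modulus at least $\sqrt{\lambda\kappa}-|\xi_j|$. For $\alpha\le\alpha_\lambda^-$, the error coefficients with $|k|>j$ have square sum at least $\|a(\alpha_\lambda^-)\xi\|_2^2-\sum_{|k|\le j}\xi_k^2$. Thus, with probability tending to one, $\|T_\alpha y-x\|_s^2>\mu_j\lambda\kappa/2$ outside $I_\lambda$. Maximality of $j$ gives $\mathcal R(\delta)^2\le\mu_{j+1}\kappa\le3^s\mu_j\kappa$, and the inclusion follows.

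It remains to bound the probability of selecting $I_\lambda$. Put

$$\Lambda=\sqrt\lambda,\qquad u=2C_1\lambda\kappa,\qquad U=\Lambda\kappa/2 .$$

By Lemma 3.1, with probability tending to one,

$$t(I_\lambda)\subset[-u,u],\qquad t(I_\Lambda)\supset[-U,U]. \tag{3.3}$$

Let $\tilde c(\alpha)$ be the point nearest to $Z+t(\alpha)v$ in the cube of radius $\tau$ about $c(\alpha)$. By Lemma 3.2 and Markov's inequality, $\tilde c=Z+tv$ on all of $I_\Lambda$, except with probability $C\Lambda+o(1)$.

Suppose that these events occur and that $F\circ\tilde c$ selects $I_\lambda$. Then some $\alpha_0\in I_\lambda$ has strictly smaller cost than every $\alpha\notin I_\lambda$. By (3.3), every point $Z+tv$ with $u<|t|\le U$ equals $\tilde c(\alpha)$ for such an $\alpha$. Hence $Z\in S_F(u,U)$. By Lemma 2.2, this has probability at most $C\Lambda+o(1)$. ■

**Remark 3.1** Lexicographic costs are allowed, so ties may be broken by the computed residual norm. The theorem therefore also covers rules that take the largest residuum passing an arbitrary test based on $c_0,\dots,c_L$.

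## 4 An Order Optimal Local Rule

The lower bound is attained by the largest residuum whose mean autocorrelation over the lags $1,\dots,L$ is not significantly positive. The cost is

$$F_z(c_0,\dots,c_L)=\begin{cases}-c_0&\text{if }\ \frac1L\sum_{l=1}^Lc_l\le\frac{z}{\sqrt{NL}}\,c_0,\\[2pt]+\infty&\text{otherwise.}\end{cases} \tag{4.1}$$

We begin with a criterion for a parameter to be good.

**Lemma 4.1** *Let $x\in X_{\nu,\rho}$, $K\ge1$ and $\eta>0$. Suppose that $\rho^2\alpha_0^{1+\nu}=R\ge1$ and $D(\alpha_0)\le KR$. With probability at least $1-\eta$, every $\alpha\ge\alpha_0/K$ with $t(\alpha)\le KR$ satisfies*

$$\|T_\alpha y-x\|_2\le C\sqrt R,\qquad\|T_\alpha y-x\|_s\le C\mathcal R(\sqrt R),$$

*where $C$ depends only on $K$ and $\eta$.*

**Proof** Let $K'$ be large. If $B(\alpha_1)=K'R$ for some $\alpha_1$, then $\alpha_1>\alpha_0$, and (2.2) gives $t(\alpha_1)>KR$ with probability at least $1-\eta/2$. On this event, or if there is no such $\alpha_1$, every $\alpha$ in question has $B(\alpha)\le K'R$. Hölder's inequality then gives $\|bx\|_s\le\mathcal R(\sqrt{K'R})$.

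Both norms of $a\xi$ are largest at $\alpha_0/K$. Since $a_k(\alpha_0/K)\le Ka_k(\alpha_0)$ and $\mu_ka_k\le1/\alpha$, their expected squares there are at most $K^2R$ and $K^3R/\alpha_0=K^3\mathcal R(\sqrt R)^2$. Markov's inequality completes the proof. ■

**Theorem 4.1** *For every $\eta>0$ there are $z=z(\eta)$ and $C=C(\eta,s,\nu)$ with the following property. Let $\rho\ge2\delta$, $m_*=o(N/L)$, $x\in X_{\nu,\rho}$ and $\bar\delta=\max(\delta,\delta_*)$. For large $N$, with probability at least $1-\eta$, for every $(\sigma^2/N)$-evaluation $\tilde c$ the cost $F_z\circ\tilde c$ selects*

$$\big\{\alpha:\ \|T_\alpha y-x\|_2\le C\bar\delta,\ \ \|T_\alpha y-x\|_s\le C\mathcal R(\bar\delta)\big\}.$$

**Proof** Define $\alpha_0$ and $R$ by

$$\rho^2\alpha_0^{1+\nu}=\kappa+D(\alpha_0)/4=R,$$

and write $D_0=D(\alpha_0)$, $m_0=m(\alpha_0)$. Comparing the two sides at $m=1$ and at a large multiple of $m_*$ gives $1\le m_0\le Cm_*=o(\kappa^2)$. Thus $R\le C\bar\delta^2$ and $R=o(N)$.

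The test statistic in (4.1) is $Q(\alpha)=\sum w_kr_k^2$, where $w_k=L^{-1}\sum_{l=1}^L\cos l\omega_k$. We have

$$|w_k|\le1,\qquad\sum w_k=0,\qquad\sum w_k^2=\kappa^2/2,$$

and $w_k\ge3/4$ outside $\mathcal H=\{|k|>\kappa^2/10\}$. At $\alpha_0$,

$$\sum_{\mathcal H}(1-b_k^2)\le Cm_0(m_0/\kappa^2)^{2s-1}=o(D_0).$$

Hence, for large $N$,

$$-5R\le\mathsf EQ(\alpha_0)\le R-D_0/2=\kappa-D_0/4,\qquad\mathsf{Var}\,Q(\alpha_0)\le\kappa^2+4R .$$

For $z\ge4$, Chebyshev's inequality gives $\mathsf P(Q(\alpha_0)>z\kappa/2)\le(z/2-1)^{-2}+4/R$. Also $c_0(\alpha_0)=N(1+o_P(1))$, so the threshold in (4.1) is $z\kappa(1+o_P(1))$. For suitable $z=z(\eta)$, with probability at least $1-\eta/4$ the parameter $\alpha_0$ therefore passes the test under every evaluation.

On this event, let $\alpha$ have computed cost at most that of $\alpha_0$. Then $\alpha$ passes the computed test, and $t(\alpha)\ge t(\alpha_0)-2$.

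We first bound $\alpha$ from below. All terms of $t(\alpha_0)-t(\alpha_0/K)$ are nonnegative, and each $k$ with $1\le\alpha_0\mu_k\le K/3$ contributes at least $3y_k^2/16$. Since $1\le m_0=o(N)$, the number of these $k$ is as large as we please for large $K$ and $N$. Each $y_k^2$ is stochastically at least $\xi_k^2$. So for large $K$ the difference exceeds $2$ with probability at least $1-\eta/4$, and then $\alpha\ge\alpha_0/K$.

Next we bound $t(\alpha)$ from above. By (2.2), $t(\alpha_0)=O_P(R)$. Suppose that $\Delta=t(\alpha)-t(\alpha_0)>0$, and put $Y=\sum_{\mathcal H}(1-b_k^2(\alpha_0))y_k^2$. Then

$$Q(\alpha_0)+\tfrac34\Delta-\tfrac74Y\le Q(\alpha)\le1+\frac z{\sqrt{NL}}\big(c_0(\alpha_0)+\Delta+1\big).$$

As $b_k(\alpha_0)\ge1/2$ on $\mathcal H$, we have $\mathsf EY\le4B(\alpha_0)+D_0\le8R$. Thus $\Delta$ is bounded by a variable of order $O_P(R)$ that depends on neither $\alpha$ nor $\tilde c$. After enlarging $K$, Lemma 4.1 applies. ■

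**Corollary 4.1** *Let $s\ge1$, let $\sigma,\rho>0$ be fixed, and put*

$$L_*=N^{\frac{2s(1+\nu)-1}{2s(1+\nu)+1}} .$$

*If $L=o(L_*)$, the best $H^s$ rate in probability on $X_{\nu,\rho}$ among stable rules based on $c_0,\dots,c_L$ is $\mathcal R(\sigma(NL)^{-1/4})$. It is slower than the minimax rate. If $L\asymp L_*$, rule (4.1) attains the minimax rate.*

**Proof** We have $L_*\asymp N/m_*^2$, so $L=o(L_*)$ means $m_*=o(\kappa)$, and $L\asymp L_*$ means $\delta\asymp\delta_*$. Apply Theorems 3.1(b) and 4.1. ■

For $\nu=1$ and $L=o(L_*)$, the rate is $(\rho\sigma)^{1/2}(NL)^{-1/8}$. In this range, stable local rules improve the order $(\rho\sigma)^{1/2}$ of [9] by the factor $(NL)^{-1/8}$ and no more.

## 5 Exact Evaluation: Further Rules and an Example

### 5.1 Rules That Saturate Without Perturbation

With symmetric frequencies and $t_0=2\pi/N$, the functionals (4.6) and (4.7) of [9] are

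$$G^2=\frac{\sum b_k^2P_k}{\sum k^2b_k^2P_k},\qquad G^1=\frac{2\pi}N\,\frac{\sum\cos\omega_k\,b_k^2P_k}{\sum\omega_k\sin\omega_k\,b_k^2P_k}.$$

They are written there with $P_k=\mathsf Ey_k^2$. The versions computed from the data have $P_k=y_k^2$.

**Proposition 5.1** *Let $P_k\ge0$, with $P_k>0$ for two different values of $|k|$. Then $G^1$ and $G^2$ are strictly increasing in $\alpha$, and so have no minimizer in $(0,\infty)$.*

**Proof** Both have the form $\sum f_kb_k^2P_k/\sum g_kb_k^2P_k$ with $f_jg_k-f_kg_j>0$ for $|j|<|k|$. For $G^1$ this holds because $\cot\omega/\omega$ has derivative $-(\omega+\sin\omega\cos\omega)/(\omega\sin\omega)^2<0$ on $(0,\pi)$. For $\alpha<\alpha'$, the difference $G(\alpha')-G(\alpha)$ has the sign of

$$\sum_{|j|<|k|}P_jP_k(f_jg_k-f_kg_j)\big(b_j^2(\alpha')b_k^2(\alpha)-b_j^2(\alpha)b_k^2(\alpha')\big).$$

This is positive because $b_k(\alpha')/b_k(\alpha)$ is strictly decreasing in $|k|$. ■

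One might minimize $|G^1|$ instead, which seeks a zero of the lag-one autocorrelation. The next theorem limits all such repairs. It also covers criteria of Box–Pierce and Ljung–Box type, and ordinary rounding.

**Theorem 5.1** *In both cases of Theorem 3.1,*

$$\lim_{\theta\to0}\ \limsup_{N\to\infty}\ \mathsf P(\Psi\text{ selects }\mathcal A_\theta)=0$$

*for each of the following costs, evaluated exactly:*

1. *$\Psi=\sum_{l=1}^Lp_l(c_l/c_0)^2$, with arbitrary weights $p_l\ge0$ of sum one;*
2. *for $L=1$, any function of the data version of $G^1$, or of $G^2$;*
3. *for fixed $L$, any function of $c_0,\dots,c_L$ rounded down to multiples of $\tau$.*

**Proof** We keep $\lambda,\Lambda,u,U$ from the proof of Theorem 3.1 and bound the probability of selecting $I_\lambda$. Remainders are uniform on $I_\Lambda$. By Lemma 3.2, $|e|_\infty=O_P(\tau)=o_P(\kappa)$ there.

*1.* The components $Z_1,\dots,Z_L$ are centered and uncorrelated, with variance $N$. So $\bar Z=\sum p_lZ_l$ has variance $\kappa_p^2=N\sum p_l^2\in[\kappa^2,N]$. It is a combination of the $\xi_k^2-1$ with coefficients bounded by one. By Lyapunov's theorem, $\bar Z/\kappa_p$ is asymptotically standard normal.

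We have $\sum_lp_lZ_le_l=\sum_kd_kY_k$, where $Y_k=\sum_lp_lZ_l(\cos l\omega_k-1)$ satisfies $\mathsf EY_k^2\le C\kappa_p^2\psi_k^2$. By Lemma 3.2 and the Cauchy–Schwarz inequality, this sum is $O_P(\kappa_p\tau)$. Moreover, $\sum p_lc_l^2=O_P(N)$ and $c_0=Z_0(1+O_P(\kappa/N))$. Hence (3.2) gives

$$Z_0^2\,\Psi(\alpha)=\sum p_lZ_l^2+2t(\alpha)\bar Z+t(\alpha)^2+o_P(\kappa\kappa_p).$$

Except with probability $\Lambda+o(1)$, we have $|\bar Z|\ge\Lambda\kappa_p\ge2U$. Then $2t\bar Z+t^2\le-\frac32U|\bar Z|$ at one of the points $t=\pm U$. For $|t|\le u\le U/4$ the same expression is at least $-\frac12U|\bar Z|$. The gap is at least $\Lambda^2\kappa\kappa_p/2$ and dominates the remainder. By (3.3), $I_\lambda$ is not selected.

*2.* Up to a constant factor, $G$ is the ratio of the two components of the local statistic with $\Phi(\omega)=(1,\omega^2)$ or $(\cos\omega,\omega\sin\omega)$. In both cases $v=(1,0)$. Write $Z=(Z',Z'')$. Then $Z'=O_P(N)$, and $Z''/N$ tends to a positive constant in probability.

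By (3.2), the ratio equals $(Z'+t'(\alpha))/Z''$ with a continuous function $t'=t+o_P(\kappa)$. Thus $\Psi=F(Z+t'v)$ for a deterministic $F$. Outside an event of probability $o(1)$, selection of $I_\lambda$ implies $Z\in S_F(2u,U/2)$, and Lemma 2.2 applies.

*3.* Here $\Psi=F\circ c$, where $F$ is constant on the rounding cells, and $v=(1,\dots,1)$. Let $\chi=\sqrt\Lambda$. Except with probability $C\chi+o(1)$, we have $|e|_\infty\le\chi\tau$ on $I_\Lambda$.

For $l\ne l'$, the difference $Z_l-Z_{l'}$ is a linear combination of independent exponential variables and has variance at least $N$. Its density is log-concave, hence unimodal and bounded by $CN^{-1/2}$. It therefore lies within $2\chi\tau$ of $\tau\mathbb Z$ with probability at most $4\chi+o(1)$. Outside these finitely many events, the line $Z+tv$ crosses cell walls at values of $t$ more than $2\chi\tau$ apart.

At most one coordinate of $Z+tv$ is then within $\chi\tau$ of a wall. So $c(\alpha)$ shares its cell with $Z+t'v$ for some $|t'-t(\alpha)|\le\chi\tau$. If $t(\alpha)$ is midway between consecutive crossings, we may take $t'=t(\alpha)$. By (3.3) and $\tau=o(\kappa)$, every cell met by the line for $2u<|t|\le U/2$ contains some $c(\alpha)$ with $\alpha\notin I_\lambda$. Again selection implies $Z\in S_F(2u,U/2)$. ■

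### 5.2 A Minimax Rule from Two Exact Autocovariances

The slope of the curve $(c_0(\alpha),c_1(\alpha))$ carries information that its position does not. A cost sees only the position. But a cost that is finite only on a suitable thin set is met only by curves of a prescribed slope, and in this way it can read the slope.

We use Falconer's prescribed projection theorem, known as the digital sundial [6, Theorem 6.9]; see [5] for a version for curves. It starts from a jointly measurable family of sets $W_\vartheta\subset\mathbb R$, one for each direction. It gives a planar Borel set whose projection in almost every direction $\vartheta$ contains $W_\vartheta$ and exceeds it by a null set.

**Theorem 5.2** *Let $s>3/2$. There are lower semicontinuous functions $F_N:\mathbb R^2\to(-\infty,\infty]$, depending only on $N$ and $s$, with the following property. For fixed $\sigma,\rho,\eta>0$ and $0<\nu\le1$ there is $C$ such that, for large $N$ and every $x\in X_{\nu,\rho}$, the exact cost $F_N(c_0,c_1)$ selects*

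$$\{\alpha:\|T_\alpha y-x\|_s\le C\mathcal R(\delta_*)\}$$

*with probability at least $1-\eta$.*

**Proof** *Step 1: the slope.* Here $m_*\to\infty$ and $m_*=o(\sqrt N)$. Since $\alpha\partial_\alpha b_k^2=2a_kb_k^2$, the slope determines

$$\hat m(\alpha)^2:=N^2\Big(1-\frac{c_1'(\alpha)}{c_0'(\alpha)}\Big)=\frac{\sum N^2(1-\cos\omega_k)\,a_kb_k^2y_k^2}{\sum a_kb_k^2y_k^2}. \tag{5.1}$$

The factor $N^2(1-\cos\omega_k)\asymp k^2$ is strictly increasing in $|k|$, while $\alpha\partial_\alpha\log(a_kb_k^2)=2-3b_k$ is strictly decreasing. The derivative of (5.1) with respect to $\log\alpha$ is their weighted covariance. It is therefore negative whenever all $y_k\ne0$.

We claim that, with $C_2=C_2(s)$ and with probability tending to one,

$$m/C_2\le\hat m\le C_2m,\qquad|t|\le C_2m\qquad\text{for all }m_*\le m\le N/2. \tag{5.2}$$

Fix $m\in[m_*,N]$. Then $B\le m$ and $k^2a_k\le m^2$. Also $\sum a_k\le Cm$ and, as $s>3/2$, $\sum k^2a_k\le Cm^3$. Using $y_k^2\le2x_k^2+2\xi_k^2$ and Chebyshev's inequality, the numerator and denominator in (5.1) are at most $Cm^3$ and $Cm$, except with probability $C/m$.

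The terms with $m/4\le|k|\le m/2$ have $a_kb_k^2\ge1/C$. They give lower bounds of the same orders, with the same exceptional probability. The bound on $t$ follows likewise from (2.2). A union bound over $m=2^im_*$ and monotonicity prove (5.2).

*Step 2: sets that read the slope.* This step is in the original units. For $1\le2^j\le\sqrt N$, let $\gamma_j=\{\alpha:2^j\le\hat m(\alpha)\le2^{j+1}\}$. Call $\gamma_j$ complete if $\hat m$ takes both end values. We construct closed sets $E_j\subset\mathbb R^2$ such that, except with probability $1/N$:

(i) $c(\alpha)\in E_j$ only if $\alpha\in\gamma_j$;

(ii) the curve $c$ meets $E_j$ if $\gamma_j$ is complete.

Fix $N$, $j$, and data with all $y_k\ne0$. The curve is the graph of a smooth function $f$ on a bounded interval, with $|f'|\le1$ and $f''\ne0$. Let $\Theta$ be the interval of slopes corresponding to $[2^j,2^{j+1}]$. For a compact set $\mathcal K$, let $\ell_{\mathcal K}(\vartheta)$ be the Lebesgue measure of $\{\vartheta p_1-p_2:p\in\mathcal K\}$.

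Apply Falconer's theorem with a unit interval for slopes in $\Theta$ and the empty set otherwise. The Jankov–von Neumann theorem selects measurably a point of the resulting set on each line that meets it. By Lusin's theorem, the selection is continuous on a compact family of lines of positive measure. Its image is a compact set $\mathcal K$ with

$$\ell_{\mathcal K}=0\ \text{ a.e. outside }\Theta,\qquad\int_\Theta\ell_{\mathcal K}>0 .$$

Choose finite unions of closed squares $\mathcal K_i\downarrow\mathcal K$, so that $\ell_{\mathcal K_i}\downarrow\ell_{\mathcal K}$. Let $E=\Pi+h\mathcal K_i$, where $\Pi$ is a planar Poisson process of intensity $H/h$. This set is almost surely closed.

The part $\mathcal G$ of the graph over an interval $J$ misses $E$ with probability $\exp(-H\,\mathrm{area}(\mathcal G-h\mathcal K_i)/h)$. For $u$ interior to $J$ and small $h$, the vertical section of $\mathcal G-h\mathcal K_i$ at $u$ is $\{f(u+hp_1)-hp_2:p\in\mathcal K_i\}$. Each square contributes an interval, and the section has length $h\ell_{\mathcal K_i}(f'(u))+o(h)$. All sections have length $O(h)$. As $h\to0$ and then $i\to\infty$, the probability of a miss thus tends to

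$$\exp\Big(-H\int_J\ell_{\mathcal K}(f'(u))\,du\Big).$$

Since $f''\ne0$, the integral vanishes on the at most two intervals where $f'\notin\Theta$, and it is positive for a complete $\gamma_j$. Letting finally $H\to\infty$, the probability that (i) or (ii) fails tends to zero.

By dominated convergence and Fubini's theorem, some realization $E_j$ fails only on a set of data of arbitrarily small standard Gaussian measure. The laws of $y$ with $\|x\|_2\le N$ and $1/N\le\sigma\le N$ form a compact family in $L^1$, so they are uniformly absolutely continuous with respect to that measure. We can therefore make the failure probability at most $1/N$ under all of them. As there are $O(\log N)$ indices $j$, properties (i) and (ii) hold for all $j$ with probability tending to one.

*Step 3: the cost.* Define

$$F_N(c)=\min\big\{c_0\big(1+8C_2^2\,2^j/N\big):\ c\in E_j\big\},\qquad\min\emptyset=\infty .$$

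We again measure values in units with $\epsilon=1$. Assume (5.2), (i), (ii) and $3N/4\le\|\xi\|_2^2\le3N/2$. Where the cost is finite we have $\hat m\le2\sqrt N$, hence $m\le C\sqrt N$ and $c_0\ge N/2$.

Let $j$ be least with $2^j\ge C_2m_*$. Then $\gamma_j$ is complete, and on it $m\ge m_*$ and $t\le C_2m_*$. By (i) and (ii), some parameter has cost at most $\|\xi\|_2^2+Cm_*$. By (i), every $\alpha$ whose cost is no larger satisfies

$$t(\alpha)+2C_2^2\,\hat m(\alpha)\le Cm_* .$$

If $m\ge m_*$, the left side is at least $C_2m$ by (5.2). Thus $m(\alpha)\le Cm_*$ and $t(\alpha)\le Cm_*$. Lemma 4.1, with $m(\alpha_0)=R=m_*$, completes the proof. ■

For $L=1$ we have $\mathcal R(\delta_*)=o(\mathcal R(\delta))$ here, so Theorem 3.1 is false for $\tau=0$. The example is not a practical rule: by part 3 of Theorem 5.1, rounding its two arguments to multiples of $\sigma^2/N$ already restores the lower bound.
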